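# A Short Proof of Consistency for the Average EBIC-like Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average EBIC-like criterion (AEBIC) of Xue, Luo and Liang penalizes the posterior mean of the log-likelihood, so it can be computed from MCMC output. Its consistency in high dimensions was proved through a uniform theory of maximum likelihood estimators and a Laplace approximation in every candidate model. This paper gives a short proof that uses neither, with the same growth rates, signal strength and range of the tuning parameter. One integration by parts expresses the posterior mean directly through the score statistic at the true parameter. The likelihood need not be concave, and the true model may grow with the sample size.

**Keywords:** Extended BIC; Integration by Parts; Posterior Mean Deviance; Score Statistic; Selection Consistency.

## 1 Introduction

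Information criteria compare models by adding a penalty to a measure of fit. BIC (Schwarz, 1978) measures fit by the maximized log-likelihood and charges $\log n$ per parameter, where $n$ is the sample size. For problems with a large number $p$ of candidate variables, EBIC (Chen and Chen, 2008) raises the charge to
$$\lambda=\log n+2\gamma\log p .$$
Chen and Chen (2012) and Foygel and Drton (2011) proved its consistency for generalized linear models.

When models are explored by MCMC, averaging the log-likelihood is easier than maximizing it. DIC (Spiegelhalter et al., 2002) is built on such an average, but is not consistent. Xue, Luo and Liang (2017), hereafter XLL, combined the average with the EBIC penalty:
$$\mathrm{AEBIC}(S)=-2nE_S[L_n(\beta)]+|S|\lambda .$$
Here $L_n$ is the log-likelihood divided by $n$, and $E_S$ is the posterior expectation within model $S$. The case $\gamma=0$ is called ABIC. Their main result, Theorem 2 of that paper, says that AEBIC with $\gamma>1$ selects the true model with probability tending to one.

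Their proof is the only one we know of. It first obtains uniform rates for the maximum likelihood estimator (MLE) and the observed information. It then approximates the normalizing constant and the posterior mean by estimating seven integrals over three regions. Finally, it linearizes the MLE to turn likelihood ratios into quadratic forms in the score. Later work on related criteria by Nguyen et al. (2025) finds first-order limits, which do not separate nested correct models.

We pass from the posterior mean to the score in one step, by applying the divergence theorem on a level set of the likelihood. No MLE, determinant or Gaussian integral appears. The normalizing constant needs only a crude lower bound, and the posterior of an incorrect model is never approximated. The two probabilistic tools cited are Bernstein's inequality and the bracketing maximal inequality.

The ingredients have precedents. The integration by parts is the one behind the equipartition theorem and Stein's identity. Its closest use that we know is by Dalalyan, Grappin and Paris (2018, Proposition 2), who bound the posterior mean of a convex potential from above. Expansion at the true parameter goes back to Le Cam; see Spokoiny (2012), and Li and Lu (2026) for marginal likelihoods of sparse models. Bounding the normalizing constant by the mass of a small neighborhood is standard since Schwartz (1965). The net argument in Lemma 2 and the division into overfitted and underfitted models follow Chen and Chen (2012), Foygel and Drton (2011) and XLL, and Lemma 1 is a version of an estimate in XLL. What is new here is Theorem 1 and the shorter route it provides.

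Section 2 explains the idea, Section 3 states the conditions and results, Section 4 treats smaller values of $\gamma$, and Section 5 concludes. The Appendix proves the results of Section 3.

## 2 Intuitions on the Proof

This section is informal. Let $\beta^*$ be the true parameter and $S^*$ its support, and put
$$\ell(\beta)=n\{L_n(\beta)-L_n(\beta^*)\}.$$
Then
$$\mathrm{AEBIC}(S)-\mathrm{AEBIC}(S^*)=(|S|-|S^*|)\lambda-2E_S\ell+2E_{S^*}\ell. \tag{1}$$
If $S$ omits a true variable, it is enough to bound $E_S\ell$ by the supremum of $\ell$. If $S\supset S^*$, that bound loses about $|S|$ in (1), and the rate conditions allow $|S|$ to be much larger than $\lambda$. This case therefore needs a sharp estimate.

Write $h=\beta-\beta^*$. Suppose that the prior is flat and that $\ell$ equals the quadratic $Q(h)=g^Th-\frac12h^TAh$. With $b=A^{-1}g$ and $W=g^TA^{-1}g$, we have the algebraic identity
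$$2Q(h)=W+(h-b)^T\nabla Q(h). \tag{2}$$
The divergence of $(h-b)e^{\ell}$ integrates to zero, so $E_S[(h-b)^T\nabla\ell]=-|S|$. Hence $2E_S\ell=W-|S|$.

The integration by parts does not require $\ell$ to be quadratic. In general the Taylor remainder is therefore only an additive error in (2), and it is never exponentiated. To localize, we replace $e^\ell$ by $(e^\ell-e^{-T})_+$ for a suitable $T$, which creates no boundary term.

## 3 Asymptotic Consistency of AEBIC

Let $X^{(1)},\dots,X^{(n)}$ be iid with density $f(x|\beta^*)$, where $\beta^*\in\mathbb R^p$ and $p\ge2$. Set
$$L_n(\beta)=\frac1n\sum_{i=1}^n\log f(X^{(i)}|\beta),\qquad L(\beta)=E\log f(X|\beta).$$
The candidate models form $\mathcal P(q)=\{S\subset\{1,\dots,p\}:|S|\le q\}$, where $1\le q\le p$ and $|S^*|\le q$. All of $p$, $q$ and $\beta^*$ may depend on $n$.

Model $S$ has a parameter set $\mathcal N(S)\subset\mathbb R^S$ and a prior density $\pi_S$ on that set. The empty model is a single point. Vectors are padded with zeros, so that smaller models are nested in larger ones, and derivatives in model $S$ are taken in $\mathbb R^S$. Let $\beta_{S,0}$ maximize $L$ on $\mathcal N(S)$.

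The following are the conditions of XLL. They apply to all $S\in\mathcal P(q)$ and $\beta,\beta'\in\mathcal N(S)$, with positive constants $c,C,M,\epsilon$ independent of $n$ and $S$.

**(A1)** The eigenvalues of $I_S=-E\nabla^2\log f(X|\beta_{S,0})$ lie in $[c,C]$. Also $|\partial_i\partial_j\log f(x|\beta)|\le J(x)$, with $EJ^2\le C$.

**(A2)** The observations have bounded coordinates. The third partial derivatives of $\log f$ are uniformly continuous and bounded by $C$. Moreover,
$$|\log f(x|\beta)|\le J_f(x),\qquad |\partial_j\log f(x|\beta_{S,0})|\le J_1(x)\le Cq,$$
and $\log f$ is locally Lipschitz:
$$|\log f(x|\beta)-\log f(x|\beta')|\le qH(x)\|\beta-\beta'\|_1\quad\text{if }\|\beta-\beta'\|_1\le\epsilon .$$
The second moments of $J_f$, $J_1$ and $H$ are at most $C$.

**(A3)** The density $\pi_S$ is $C$-Lipschitz and bounded by $C$, and $\pi_S(\beta_{S,0})\ge c$.

**(A4)** The densities $f(x|\beta)$ have a common envelope.

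**(A5)** The set $\mathcal N(S)$ is compact, lies in $[-M,M]^S$, and contains the ball $B_\epsilon(\beta_{S,0})$.

**(A6)** $L(\beta)\le L(\beta_{S,0})-(c\|\beta-\beta_{S,0}\|^2\wedge1)$, and likewise in the model $S\cup S^*$.

**(A7)** With $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$ and $\rho=\sqrt{q\log p/n}$, we have $\beta_{\min}^2/\rho\to\infty$.

We have corrected the evident sign misprints in $I_S$ and (A6), and we read all derivative bounds entrywise, which is their weakest meaning. Two further points of interpretation need comment.

- XLL leave the Lipschitz constant in (A2) unspecified, and use it to bound $L_2$ covering numbers, as we do. If $\mathcal N(S)$ is convex, or if the bound by $J$ holds on its convex hull, the displayed Lipschitz inequality is automatic with $H=J_1+2MJ$.
- XLL state (A6) for $S\in\mathcal P(q)$, but apply it to $S\cup S^*$ in Case 2 of their proof. Without this reading the theorem is false. For example, take $q=1$ and $S^*=\{1\}$ in a logistic regression with two identical predictors and identical priors: the models $\{1\}$ and $\{2\}$ always tie.

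Let $\mathcal A_0=\{S\in\mathcal P(q):S\supseteq S^*\}$. By Jensen's inequality and (A6), $\beta_{S,0}=\beta^*$ in each of the above models that contains $S^*$. Thus (A6) gives
$$L(\beta)-L(\beta^*)\le-(c\|\beta-\beta^*\|^2\wedge1)\qquad\text{for }\beta\in\mathcal N(S),\ S\in\mathcal P(q). \tag{3}$$
The envelopes allow two differentiations under the expectation on $B_\epsilon(\beta_{S,0})$. In particular, $\nabla L(\beta^*)=0$ and $\nabla^2L(\beta^*)=-I_S$ for $S\in\mathcal A_0$.

We begin with a uniform law of large numbers. Define
$$\Delta=\max_{S\in\mathcal P(q)}\Big\{\sup_{\mathcal N(S)}|L_n-L|\ \vee\ \max_{i,j\in S}\sup_{B_\epsilon(\beta_{S,0})}|\partial_i\partial_j(L_n-L)|\Big\}.$$

**Lemma 1** (ULLN)**.** *Under (A1), (A2) and (A5), $E\Delta=O(\rho)$.*

For $S\in\mathcal A_0$, let $g_S=\nabla\ell(\beta^*)\in\mathbb R^S$, and define
$$W_S=g_S^T(nI_S)^{-1}g_S,\qquad r_S^2=W_S+q\log n+\log p,\qquad \delta_S=\frac{q^{3/2}r_S}{\sqrt n}.$$
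Thus $W_S$ is the score statistic at the true parameter. The next result is deterministic.

**Theorem 1** (Posterior mean in terms of the score)**.** *Assume (A1)–(A6) and fix $K>0$. There are constants $\delta_0,C_K>0$, independent of $n$ and $S$, such that for $S\in\mathcal A_0$, whenever $\Delta\le K\rho$ and $\delta_S\le\delta_0$,*
$$\big|\,2E_S\ell-W_S+|S|\,\big|\le C_K\,\delta_Sr_S^2 .$$

It remains to bound the gain in $W_S$ from false variables.

**Lemma 2.** *Assume (A1)–(A6), $\gamma>1$ and $q^4\lambda/n\to0$, and put $\theta=\gamma^{-1/4}<1$. With probability tending to one,*
$$W_{S^*}\le q\log n\qquad\text{and}\qquad W_S-W_{S^*}\le\theta\,|S\setminus S^*|\,\lambda\quad\text{for all }S\in\mathcal A_0 .$$

Together, these results give the theorem of XLL.

**Theorem 2** (Model selection consistency)**.** *Assume (A1)–(A7), $\gamma>1$, and*
$$\frac{q^6\log^2n}{n\log p}\to0,\qquad\frac{q^4\log^2p}{n}\to0. \tag{4}$$
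*Then*
$$P\big\{\mathrm{AEBIC}(S^*)<\mathrm{AEBIC}(S)\text{ for all }S\in\mathcal P(q)\setminus\{S^*\}\big\}\to1 .$$

## 4 Applications to ABIC and to Smaller Values of $\gamma$

The proofs use $\gamma>1$ only to ensure that $\lambda\asymp\log(np)$ and that $p\,e^{-\theta^4\lambda/2}\to0$ for a fixed $\theta\in(0,1)$. Suppose instead that
$$p=O(n^\kappa)\text{ for some }\kappa>0,\qquad\gamma\ge0,\qquad\gamma>1-\frac1{2\kappa}.$$
Then $\lambda\asymp\log(np)$, and $p\,e^{-\theta^4\lambda/2}=p^{1-\theta^4\gamma}n^{-\theta^4/2}\to0$ for $\theta$ close to one. So Theorem 2 also holds in this range, which is the one Chen and Chen (2008) found for EBIC. In particular, under (A1)–(A7) and (4), ABIC is consistent when $\kappa<1/2$.

## 5 Conclusion

The consistency of AEBIC follows from two standard deviation bounds and one integration by parts. The proof does not use (A4), the boundedness of the observations, or the upper bound on the prior density. It also bypasses XLL's intermediate expansion about the MLE in every model (their Theorem 1), which we neither use nor reprove.

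## Appendix A Technical Details

Below, $\|\cdot\|$ is the Euclidean or operator norm. The constant $C$ may change from line to line. It depends only on $\gamma$, on the constants in the conditions and, in A.2 and A.4, on $K$.

### A.1 Proof of Lemma 1

For a class $\mathcal G$ with envelope $G$ and $L_2$ bracketing numbers $N_{[\,]}$, Theorem 2.14.2 of van der Vaart and Wellner (1996) states that
$$E\sup_{u\in\mathcal G}\Big|\frac1n\sum_{i=1}^nu(X^{(i)})-Eu(X)\Big|\le\frac{C\|G\|_{L_2}}{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(t\|G\|_{L_2})}\,dt,$$
with a universal constant $C$.

The variable $\Delta$ is such a supremum, with $G=1+J_f+J$, so that $1\le\|G\|_{L_2}\le C$. Its class is a union of at most $(1+q^2)(p+1)^q$ families $\{u_\beta\}$, each indexed by a subset of a cube $[-M,M]^S$. By (A2), within each family,
$$|u_\beta-u_{\beta'}|\le q(H+C)\|\beta-\beta'\|_1\qquad\text{if }\|\beta-\beta'\|_1\le\epsilon.$$
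For $0<t\le1$, cutting the cube into cells of side at most $t/(Cq^2)$ therefore covers the family by at most $(Cq^2/t)^q$ brackets of size $t$. Since $q\le p$, we get $1+\log N_{[\,]}(t)\le Cq\log(p/t)$. The integral is thus at most $C\sqrt{q\log p}$. ∎

### A.2 Proof of Theorem 1

The claim is trivial for $S=\emptyset$, so let $d=|S|\ge1$. Drop the subscript $S$ from $g,W,r,\delta,\pi$, and regard $\ell$ and $\pi$ as functions of $h=\beta-\beta^*$. Put $A=nI_S$ and $b=A^{-1}g$. By (A1) and the hypothesis on $\Delta$,
$$\|g\|\le Cr\sqrt n,\qquad\|b\|\le Cr/\sqrt n,\qquad q\Delta\le K\delta .$$
We take $\delta_0$ as small as needed. This also makes $n$ large, because $\delta^2\ge(\log2)/n$. Let
$$T=3q\log n\le3r^2,\qquad U=\{h:\ \beta^*+h\in\mathcal N(S),\ \ell(h)>-T\}.$$

**Step 1: The level set is small.** For $h\in U$, inequality (3) gives
$$c\|h\|^2\wedge1\le T/n+2\Delta\le C\delta .$$
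Hence $\|h\|<\epsilon$ and $c\|h\|^2<1$. On $B_\epsilon(\beta^*)$ the Hessian of $L_n-L$ has norm at most $q\Delta\le c$. Applying (3) to $L$ and Taylor's theorem to $L_n-L$, we obtain
$$-T<\ell(h)\le-cn\|h\|^2+g^Th+\tfrac12cn\|h\|^2 .$$
It follows that $\|h\|\le C_0r/\sqrt n$ on $U$, for a constant $C_0$. Let $B$ be the ball $\|h\|\le(C_0+1)r/\sqrt n$. Its radius is at most $C\delta<\epsilon$, and (A3) gives $\pi\ge c/2$ on $B$.

**Step 2: Taylor expansion.** Let $R=\ell-Q$, where $Q(h)=g^Th-\frac12h^TAh$. Both $R$ and $\nabla R$ vanish at $0$. By (A2), the entries of $\nabla^2R/n=\nabla^2L_n(\beta)-\nabla^2L(\beta^*)$ are bounded on $B$ by $\Delta+C\sqrt q\,\|h\|$. So $\|\nabla^2R\|\le Cn\delta$ on $B$, and identity (2) yields
$$\big|2\ell-W-(h-b)^T\nabla\ell\big|=\big|2R-(h-b)^T\nabla R\big|\le C\delta r^2\qquad\text{on }B. \tag{5}$$
The cube $\|h\|_\infty\le1/n$ lies in $B$, and on it $|\ell|\le\|g\|\sqrt q/n+Cq/n\le C\delta\le1$. The normalizing constant therefore satisfies
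$$m:=\int e^\ell\pi\,dh\ \ge\ \frac{c}{2e}\,n^{-q}\ \ge\ n^{-2q}\ \ge\ ne^{-T}. \tag{6}$$

**Step 3: Integration by parts.** Let $\phi=(e^\ell-e^{-T})_+$, so that $\nabla\phi=1_Ue^\ell\nabla\ell$ almost everywhere on $B$. The vector field $(h-b)\pi\phi$ is Lipschitz on $B$ and vanishes near its boundary. Its divergence thus integrates to zero, which says that
$$E_S\big[1_U(h-b)^T\nabla\ell\big]=-\frac1m\int_U\big\{d+(h-b)^T\nabla\log\pi\big\}\,\phi\,\pi\,dh .$$
By (A3), $|(h-b)^T\nabla\log\pi|\le Cr/\sqrt n$ almost everywhere on $B$. Since $0\le e^\ell-\phi\le e^{-T}$, inequality (6) shows that $m^{-1}\int_U\phi\pi\,dh$ lies in $[1-1/n,1]$. Consequently,
$$E_S\big[1_U(h-b)^T\nabla\ell\big]=-d+O\big(d/n+r/\sqrt n\big). \tag{7}$$
Outside $U$ we have $|2\ell-W|e^\ell\le(2T+W)e^{-T}$, because $T\ge1$. By (6) again,
$$E_S\big[1_{U^c}|2\ell-W|\big]\le(2T+W)/n\le6r^2/n. \tag{8}$$
The errors in (7) and (8) are $O(\delta r^2)$. Integrating (5) over $U$ against the posterior, and using (7) and (8), gives $E_S[2\ell-W]=-d+O(\delta r^2)$. ∎

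### A.3 Proof of Lemma 2

Fix $S\in\mathcal A_0$ and let $\xi=(nI_S)^{-1/2}g_S$, so that $W_S=\|\xi\|^2$. For a unit vector $v\in\mathbb R^S$ and $w=I_S^{-1/2}v$,
$$v^T\xi=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad Y_i=w^T\nabla\log f(X^{(i)}|\beta^*).$$
The $Y_i$ are iid with mean zero, and $|Y_i|\le a:=Cq^{3/2}$ by (A1) and (A2).

Their variance is at most one. Indeed, $D_t=\log\{f(X|\beta^*+tw)/f(X|\beta^*)\}$ satisfies $Ee^{D_t}\le1$, so Fatou's lemma gives
$$\tfrac12EY_1^2\le\liminf_{t\to0}\frac{E(e^{D_t}-1-D_t)}{t^2}\le\lim_{t\to0}\frac{L(\beta^*)-L(\beta^*+tw)}{t^2}=\tfrac12 .$$
In particular $EW_{S^*}\le q$, and the first assertion follows from Markov's inequality.

Now let $k=|S\setminus S^*|\ge1$. We have
$$W_{S^*}=\max_{h\in\mathbb R^{S^*}}\big(2g_S^Th-nh^TI_Sh\big)=\max_{u\in I_S^{1/2}\mathbb R^{S^*}}\big(2\xi^Tu-\|u\|^2\big).$$
Hence $W_S-W_{S^*}=\|\Pi\xi\|^2$, where $\Pi$ projects onto the orthogonal complement of $I_S^{1/2}\mathbb R^{S^*}$ in $\mathbb R^S$. This subspace is nonrandom and has dimension $k$. By comparison of volumes, its unit sphere has a $(1-\theta)$-net $V$ with at most $\{3/(1-\theta)\}^k$ points. For this net, $\max_{v\in V}v^T\xi\ge\theta\|\Pi\xi\|$.

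Thus $W_S-W_{S^*}>\theta k\lambda$ forces $v^T\xi>x:=\sqrt{\theta^3k\lambda}$ for some $v\in V$. Since $ax/\sqrt n\le C\sqrt{q^4\lambda/n}\to0$, Bernstein's inequality gives, for large $n$ and uniformly in $S$ and $v$,
$$P(v^T\xi>x)\le\exp\Big\{-\frac{x^2}{2+2ax/(3\sqrt n)}\Big\}\le e^{-\theta^4k\lambda/2}.$$
There are at most $p^k$ models for each $k$. The second assertion therefore fails with probability at most
$$\sum_{k\ge1}\Big(\frac{3}{1-\theta}\,p\,e^{-\theta^4\lambda/2}\Big)^k,$$
which tends to zero because $p\,e^{-\theta^4\lambda/2}=n^{-1/(2\gamma)}$. ∎

### A.4 Proof of Theorem 2

Since $\log n\log p\le\lambda^2\le C(\log^2n+\log^2p)$, the rates (4) imply
$$\frac{q^6\log^3n}{n\lambda^2}\to0,\qquad\frac{q^4\lambda^2}{n\log p}\to0 .$$
The second limit gives $q^4\lambda/n\to0$, $\rho\to0$ and $q\lambda/n=o(\rho)$.

Fix $K$, and work on the event where $\Delta\le K\rho$ and the bounds of Lemma 2 hold. For $S\in\mathcal A_0$ with $k=|S\setminus S^*|\ge0$, we have
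$$r_S^2\le2q\log n+(k+1)\lambda\le4q\lambda .$$
So $\delta_S^2\le4q^4\lambda/n\to0$, and Theorem 1 gives, uniformly over $\mathcal A_0$,
$$\big|\,2E_S\ell-W_S+|S|\,\big|\le\frac{Cq^{3/2}r_S^3}{\sqrt n}\le C\sqrt{\frac{q^6\log^3n}{n}}+C(k+1)\lambda\sqrt{\frac{q^4\lambda}{n}}=o\big((k+1)\lambda\big). \tag{9}$$

**Case 1: $S\supsetneq S^*$.** Here $k\ge1$. Apply (9) to $S$ and to $S^*$. By (1) and Lemma 2,
$$\mathrm{AEBIC}(S)-\mathrm{AEBIC}(S^*)=k\lambda+k-(W_S-W_{S^*})+o(k\lambda)\ge\{1-\theta-o(1)\}k\lambda .$$
For large $n$ this is positive for all such $S$.

**Case 2: $S\not\supseteq S^*$.** Every $\beta\in\mathcal N(S)$ has $\|\beta-\beta^*\|\ge\beta_{\min}$. By (3),
$$E_S\ell\le\sup_{\mathcal N(S)}\ell\le-n(c\beta_{\min}^2\wedge1)+2nK\rho .$$
Also, (9) gives $2E_{S^*}\ell\ge-q-o(\lambda)\ge-q\lambda$ for large $n$. By (1),
$$\mathrm{AEBIC}(S)-\mathrm{AEBIC}(S^*)\ge2n\big\{(c\beta_{\min}^2\wedge1)-2K\rho-q\lambda/n\big\}.$$
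This bound does not depend on $S$. It is positive for large $n$, by (A7), $\rho\to0$ and $q\lambda/n=o(\rho)$.

By Lemma 2 and Markov's inequality, the probability that the conclusion fails has limit superior at most $K^{-1}\limsup_n E\Delta/\rho$. Lemma 1 shows that this tends to zero as $K\to\infty$. ∎
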